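\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Linear NDCG and Pair-wise Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jin and Geng showed that the error of the linearly discounted DCG is a
pair-wise loss weighted by rating differences. This note derives their
theorem from a one-line identity: the DCG plus the loss is the sum, over all
pairs, of the larger rating, and this sum does not depend on the ranking.
\end{abstract}

\end{frontmatter}

\section{Linear NDCG}

The ECML/PKDD Discovery Challenge 2010 scored rankings by an NDCG with a
linear discount \cite{JG}. Let $S$ be a set of $N$ instances, each with a
rating $r(x)\in\{0,\dots,L-1\}$. For an ordering $g=(x_1,\dots,x_N)$ of $S$,
write $r_i=r(x_i)$ and
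\begin{equation}\label{eq:dcg}
DCG^{\beta}_g=\sum_{i=1}^{N}r_i\,(N-i).
\end{equation}
An ideal ordering $\pi$ lists $S$ by non-increasing rating. The linear NDCG is
the ratio $DCG^{\beta}_g/DCG^{\beta}_{\pi}$, and the DCG error is the
difference $\Delta DCG^{\beta}=DCG^{\beta}_{\pi}-DCG^{\beta}_g$.

Let $S_a$ be the set of instances rated $a$. The unnormalized pair-wise loss
of a scoring function $f:S\to\mathbb{R}$ is
\begin{equation}\label{eq:loss}
R(f)=\sum_{0\le a<b<L}\ \sum_{x\in S_a}\ \sum_{y\in S_b}(b-a)\,I[f(y)<f(x)].
\end{equation}
Say that $g$ is \emph{sorted by $f$} if it lists $S$ by non-increasing score,
with the higher rating first in case of a tie. Tied scores are not discussed
in \cite{JG}. The remark after Theorem~\ref{thm:main} shows that this rule
covers every case in which the theorem is true.

Jin and Geng \cite[Theorem 3]{JG} proved that $\Delta DCG^{\beta}=R(f)$. They
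split the loss into $L-1$ bipartite losses by induction, settle the bipartite
case by following a sequence of exchanges, and then split the DCG to match.
The identity also occurs in other language. For $L=2$ it is the relation
between the rank sum and the Mann--Whitney statistic \cite{MW}. When each
rating occurs once, it is the expression of Spearman's coefficient by weighted
inversions \cite{DS}; see also \cite[Theorem 2.5]{SU}. Up to a constant
factor, both sides are the Lov\'asz--Bregman divergence of the set function
$|X|(N-|X|)$; compare the first two rows of \cite[Table 1]{IB}.

The closest argument, and the shortest earlier one that I know, is a
scheduling calculation of Lindermayr and Megow \cite[proof of Lemma 9]{LM}.
It gives the theorem when the jobs have unit length and the ratings are their
weights. They index the jobs by the optimal order, expand the cost of a second
order into pair-wise delays, separate the pairs on which the two orders agree
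from the others, and regroup the terms to recover the optimal cost.

The proof below also expands over pairs, and that idea is not new. Nor is the
case $g=\pi$ of Lemma~\ref{lem:max}, which is a form of the classical
order-statistic formula for Gini's mean difference. The simplification is to
add the loss to the DCG of the \emph{same} ordering, which makes each summand
symmetric. The calculation then involves a single ordering, and no sum has to
be split or regrouped. This removes all the intermediate results of \cite{JG}.
The saving over the already short calculation of \cite{LM} is smaller: it
removes the pair-by-pair comparison of two orders.

\section{DCG Error and Pair-wise Loss}

The aim of this section is the equality $\Delta DCG^{\beta}=R(f)$ for every
$L$. Write $t^{+}=\max(t,0)$, and let $M$ be the sum of $\max(r(x),r(y))$ over
all two-element subsets $\{x,y\}$ of $S$.

\begin{lemma}\label{lem:max}
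Every ordering $g$ of $S$ satisfies
$DCG^{\beta}_g+\sum_{i<j}(r_j-r_i)^{+}=M$.
\end{lemma}

\begin{proof}
There are $N-i$ positions $j$ after position $i$, so
\[
DCG^{\beta}_g+\sum_{i<j}(r_j-r_i)^{+}
=\sum_{i<j}\bigl(r_i+(r_j-r_i)^{+}\bigr)
=\sum_{i<j}\max(r_i,r_j)=M. \quad\Box
\]
\end{proof}

\begin{theorem}[Jin and Geng]\label{thm:main}
For any number $L$ of ratings, if $g$ is sorted by $f$, then
\[
\Delta DCG^{\beta}=R(f).
\]
\end{theorem}

\begin{proof}
The loss \eqref{eq:loss} charges a pair its rating difference exactly when the
lower-rated instance comes first in $g$. Thus the sum
$\sum_{i<j}(r_j-r_i)^{+}$ equals $R(f)$ for $g$. For $\pi$ it is $0$, because
the ratings never increase. Hence
$DCG^{\beta}_g+R(f)=M=DCG^{\beta}_{\pi}$. \hfill$\Box$
\end{proof}

The argument works unchanged for real ratings. It also proves, without the
rearrangement inequality, that $\pi$ maximizes the DCG.

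\medskip\noindent\textbf{Remark.}
If $g$ lists $S$ by non-increasing score but breaks ties arbitrarily, then
$R(f)$ consists of the terms $(r_j-r_i)^{+}$ with $i<j$ and $f(x_i)>f(x_j)$.
Lemma~\ref{lem:max} therefore gives
\[
\Delta DCG^{\beta}=R(f)+\sum_{i<j,\ f(x_i)=f(x_j)}(r_j-r_i)^{+}.
\]
So $\Delta DCG^{\beta}=R(f)$ holds if and only if no tie is broken in favour
of a lower rating.

\medskip
As an illustration, take the ratings $(1,2,0,2)$, whose ideal order is
$(2,2,1,0)$. By \eqref{eq:dcg}, $DCG^{\beta}_g=7$ and $DCG^{\beta}_{\pi}=11$.
In each column below, the first two entries add up to the third.
\[
\begin{array}{c|cccccc|l}
(i,j) & (1,2) & (1,3) & (1,4) & (2,3) & (2,4) & (3,4) & \text{total}\\ \hline
r_i           & 1 & 1 & 1 & 2 & 2 & 0 & DCG^{\beta}_g=7\\
(r_j-r_i)^{+} & 1 & 0 & 1 & 0 & 0 & 2 & R(f)=4\\
\max(r_i,r_j) & 2 & 1 & 2 & 2 & 2 & 2 & DCG^{\beta}_{\pi}=11
\end{array}
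\]

\end{document}
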